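# A Short Proof of Complexity-Theoretic Universal Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solomonoff showed how to predict the output of any unknown randomized program, but his predictor is uncomputable. Hirahara and Nanashima (ECCC TR25-092) proved an efficient analogue. If time-bounded Kolmogorov complexity can be approximated in polynomial time, then the $n$-bit symbols printed by any $t$-time program of length $s$ can be predicted in time $\mathsf{poly}(t)$, with accuracy $\epsilon$, confidence $1-\delta$, and round complexity $s\cdot\widetilde O(n^2\epsilon^{-6}\delta^{-5})$.

We give a short, self-contained proof of their theorem, which also improves the round complexity to $O(s\epsilon^{-2}\delta^{-1})$. The proof uses (1) a hashing argument that assigns efficiently computable weights to blocks of bits, and (2) a random walk that turns the weights into predictions. It needs no inversion of one-way functions, reconstruction algorithm, coding theorem, computational depth, or confidence boosting.

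## 1 Introduction

In inductive inference, a learner watches a source print $x_1,x_2,\dots$ and tries to reproduce the distribution of each symbol before seeing it. Solomonoff [Sol64; Sol78] solved this problem for all computable sources at once. His analysis uses a single property of his prior, called *domination*: up to a constant factor, the prior gives every string at least $2^{-s}$ times the probability that any $s$-bit source gives it. The total prediction error is then $O(s)$, by a calculation of a few lines.

**Efficient Inductive Inference.** Hirahara and Nanashima [HN25] showed that polynomial-time sources can be predicted in polynomial time, provided that time-bounded Kolmogorov complexity is easy to approximate. Their proof is much longer than Solomonoff's. It first inverts auxiliary-input one-way functions to obtain a predictor for blocks of small computational depth. A chain rule shows that a constant fraction of the blocks are of this kind. To reach the others, the algorithm repeatedly tests and merges blocks, and then mixes the predictors from the different stages. This leads us to ask whether Solomonoff's own argument can be used instead.

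**Question 1.1.** *Under the same assumption, is there a simple construction of a polynomial-time predictor that dominates every efficient source?*

## 2 Our Results

We answer Question 1.1 positively, and deduce the main theorem of [HN25] with a better bound.

### 2.1 Universal Inductive Inference from Efficient Domination

Fix an efficient universal Turing machine $U$. For a program $\Pi$ and coins $r\in\{0,1\}^t$, let $\Pi(r)$ be the string that $U$ has printed after $t$ steps. We write $\Delta_{\mathrm{tv}}$ for total variation distance. The task is the following.

**Definition 2.1** ([HN25, Definition 2.1]). *Let $L$ be a randomized algorithm that receives $(n,s,t,\epsilon^{-1},\delta^{-1})$ and $x_{<i}=(x_1,\dots,x_{i-1})$, and outputs $n$ bits. It solves* complexity-theoretic universal inductive inference *with round complexity $\sigma$ if the following holds for all $m\ge\sigma(s,n,\epsilon^{-1},\delta^{-1})$. Whenever a program of length at most $s$ prints at least $m$ symbols from $\{0,1\}^n$ within $t$ steps, the first $m$ having joint distribution $\mathcal X=(\mathcal X_1,\dots,\mathcal X_m)$,*

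$$\Pr_{i\sim[m],\,x\sim\mathcal X}\Big[\Delta_{\mathrm{tv}}\big(L(x_{<i}),\ (\mathcal X_i\mid x_{<i})\big)\le\epsilon\Big]\ge1-\delta .$$

Let $\mathrm K(y)$ be the length of a shortest program that prints $y$, and let $\mathrm K^\tau(y)$ be the same quantity with time limit $\tau$. The assumption $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$ says that there are a constant $c$ and a bounded-error polynomial-time algorithm that, on input $(y,1^\kappa,1^\tau)$, accepts if $\mathrm K^\tau(y)\le\kappa$ and rejects if $\mathrm K(y)>\kappa+c\log(\tau|y|)$.

**Theorem 2.1.** *If $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$, then a $\mathsf{poly}(t)$-time algorithm solves complexity-theoretic universal inductive inference with round complexity $O(s\epsilon^{-2}\delta^{-1})$.*

This implies [HN25, Theorem 2.1], where the round complexity is $s\cdot\widetilde O(n^2\epsilon^{-6}\delta^{-5})$. It also implies [HN25, Theorem 2.2], which achieves $O(s\epsilon^{-2}\delta^{-1})$ rounds in time $t^{O(1/\delta)}$ when $m$ is known.

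To state the domination property, let $T$ be the set of nonempty binary strings of length at most $t$. For $x\in T$, put

$$\mu_\Pi(x):=\Pr_{r\sim\{0,1\}^t}[\,x\text{ is a prefix of }\Pi(r)\,].$$

A *predictor* $P$ specifies a distribution $P(\cdot\mid v)$ on $\{0,1\}$ for each string $v$ of length less than $t$. We write $P(x)$ for the product of the probabilities it assigns to the successive bits of $x$.

**Theorem 2.2** (Efficient Domination). *Assume $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$. There are predictors $P_\rho$, indexed by $t$ and a seed $\rho\in\{0,1\}^{\mathsf{poly}(t)}$, whose next-bit probabilities are rational and computable from $\rho$ in time $\mathsf{poly}(t)$, with the following property. For all but a $2^{-t}$ fraction of the seeds,*

$$P_\rho(x)\ \ge\ \frac{2^{-|\Pi|}}{\mathsf{poly}(t)}\cdot\mu_\Pi(x)\qquad\text{for every program }\Pi\text{ and every }x\in T.$$

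### 2.2 Related Work

The closest work is [HN25], which builds on the universal extrapolation of [IL90; HN23]. The survey of Goldberg, Nanashima, and Oliveira [GNO26, Section 5.2] takes the same route, and we know of no other proof. We keep two ideas of [HN25]. The first is to treat completed blocks as advice. The second, from their algorithmic proof of the chain rule, is to hash each block to as many bits as a fixed test fails to notice. That argument extends the proofs of symmetry of information in [Hir22; GK22], and related chain rules were studied independently by Kabanets and Kolokolova [KK25]. We prove from scratch the version we need.

Our version differs in two ways. In place of the Goldreich–Levin algorithm [GL89], it uses only the familiar second-moment bound on the list size. In place of the coding theorem of [LOZ22], it hashes the coins of the source as one extra block. The latter step is in the spirit of bits-back coding [HvC93] and of the pair $(f(r),r)$ in [VZ12].

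Our random walk is the backtracking walk of Sinclair and Jerrum [SJ89], with a small probability of dying at each step. Rohatgi et al. [RSSLMRF25] recently applied the Sinclair–Jerrum walk to autoregressive generation. Those analyses assume that the weights approximate the masses of the subtrees, which we cannot guarantee. The new ingredient here is Lemma 6.1 together with its restart rule, which turns a failure of this assumption into a gain.

Mazor, Morgan, and Pass [MMP26] convert monotone compressors into predictors, and show that general compressors cannot be converted if one-way functions exist. Our conversion relies on a chain rule instead of monotonicity. Hiroka, Hsieh, and Shirakawa [HHS26] obtain $O(s\epsilon^{-2}\delta^{-1})$ rounds for quantum sources with a computationally unbounded learner. They also give a matching lower bound for classical sources in a suitable range of parameters.

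## 3 Technical Overview

**Weights.** For each list $H$ of earlier blocks, we compute weights $p(u\mid H)$ on the possible next blocks $u$. The weights sum to at most $W=\mathsf{poly}(t)$. However $x$ is cut into blocks, the product of their weights is at least $2^{-|\Pi|}\mu_\Pi(x)$, up to a loss of a factor $W$ per block.

**Predictions.** The weights are not yet a predictor, because $p(v)$ may be unrelated to $p(v0)+p(v1)$. A random walk gives a predictor $P$ with the following guarantee. As a block $u$ grows bit by bit, we have $P(u)\ge p(u)/(8W)$ up to the first moment at which $P(u)\ge W\cdot p(u)$.

**Restarts.** At that moment we close the block and start a new one. Each closed block has gained a factor $W$, which cancels the factor $W$ that it loses in the chain rule. Only the last block incurs a net loss, so the number of blocks does not matter.

**Organization of this paper.** Section 4 collects two standard facts. Section 5 constructs the weights, and Section 6 analyzes the walk. Section 7 proves Theorems 2.2 and 2.1.

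## 4 Preliminaries

Logarithms are to base 2. As in [HN25], the input and output tapes of $U$ are one-way. We may therefore assume that $|\Pi|\le t$, since $U$ reads no further, and that $t$ exceeds any fixed constant, since increasing $t$ cannot decrease $\mu_\Pi$. The machine $U$ simulates any fixed machine, possibly randomized, on input $w$ with polynomial slowdown, using a program of length $|w|+O(\log|w|)$.

For distributions $\mathcal X,\mathcal Y$ on $(\{0,1\}^n)^m$, define

$$\mathrm{Err}(\mathcal X,\mathcal Y;x):=\sum_{i=1}^m\Delta_{\mathrm{tv}}\big((\mathcal X_i\mid x_{<i}),\,(\mathcal Y_i\mid x_{<i})\big)^2 .$$

We apply this notation to predictors, and to distributions on longer strings, by keeping their first $mn$ bits.

**Proposition 4.1.** *We have $\mathbb E_{x\sim\mathcal X}\,\mathrm{Err}(\mathcal X,\mathcal Y;x)\le\mathrm{KL}(\mathcal X\,\|\,\mathcal Y)$. The right-hand side is at most $R$ if $\mathcal Y(x)\ge2^{-R}\mathcal X(x)$ for all $x$.*

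*Proof.* Apply Pinsker's inequality, in the weak form $\Delta_{\mathrm{tv}}^2\le\mathrm{KL}$, to each term, and sum using the chain rule for KL divergence [CT06]. The second statement holds because $\mathrm{KL}(\mathcal X\|\mathcal Y)=\mathbb E_{x\sim\mathcal X}\log(\mathcal X(x)/\mathcal Y(x))$. □

The next fact is Adleman's argument [Adl78]. It lets us fix all randomness in advance.

**Proposition 4.2.** *Let $E$ be a randomized $\mathsf{poly}(t)$-time algorithm on inputs of length at most $\mathsf{poly}(t)$, and let $\gamma\ge1/\mathsf{poly}(t)$. Draw a* seed *consisting of $N$ independent coin sequences for $E$, for a large enough $N=\mathsf{poly}(t)$. With probability at least $1-2^{-t-1}$, the following holds for all inputs $z$ simultaneously: the fraction of these sequences on which $E(z)$ accepts is within $\gamma$ of $\Pr[E(z)\text{ accepts}]$.*

*Proof.* By Hoeffding's inequality, each $z$ fails with probability at most $2e^{-2\gamma^2N}$. Take a union bound over the $2^{\mathsf{poly}(t)}$ inputs. □

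## 5 A Chain Rule for Efficiently Computable Weights

This section contains the only use of the assumption. A *history* is a sequence of at most $t$ strings from $T$.

**Lemma 5.1.** *Assume $\mathrm{GapK^t}\text{-vs-}\mathrm K\in\mathsf{pr\text{-}BPP}$. There are a polynomial $W=W(t)$ and a $\mathsf{poly}(t)$-time algorithm that, given a seed, a history $H$, and $u\in T$, computes a weight $p(u\mid H)\in\{1,2^{-1},\dots,2^{-t}\}$. With probability at least $1-2^{-t-1}$ over the seed, both of the following hold.*

1. *For every history $H$, we have $\sum_{u\in T}p(u\mid H)\le W$.*
2. *For every program $\Pi$, every $x\in T$, and every partition $x=u_1\cdots u_b$ into nonempty blocks,*
$$\prod_{j=1}^b p(u_j\mid u_1,\dots,u_{j-1})\ \ge\ W^{-b}\,2^{-|\Pi|}\,\mu_\Pi(x).$$

*Proof.* Let $\ell:=t(t+1)(t+2)$, and let $\tau=\mathsf{poly}(t)$ be a time bound specified below. Put $\kappa:=\ell-4-\lceil c\log(\tau\ell)\rceil$. For $y\in\{0,1\}^\ell$, let $D(y)$ run the assumed algorithm on $(y,1^\kappa,1^\tau)$, with its error reduced to $1/8$. At most a $1/8$ fraction of the strings $y$ have $\mathrm K(y)\le\ell-4$. Hence $D$ accepts a uniform string with probability at most $1/4$. It accepts each $y$ with $\mathrm K^\tau(y)\le\kappa$ with probability at least $7/8$.

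**Construction.** Encode $u\in T$ injectively as $\bar u:=u10^{t-|u|}\in\mathbb F_2^{t+1}$. Consider a list $\Lambda=((u_1,k_1),\dots,(u_j,k_j))$ of at most $t+1$ pairs from $T\times\{0,\dots,t\}$. Define the random $\ell$-bit string

$$Y_\Lambda:=A_1\circ A_1\bar u_1\circ\cdots\circ A_j\circ A_j\bar u_j\circ(\text{uniform padding}),$$

where $\circ$ is concatenation and the $A_i\in\mathbb F_2^{k_i\times(t+1)}$ are independent uniform matrices. Let $\alpha(\Lambda):=\Pr[D(Y_\Lambda)\text{ accepts}]$, and let $\gamma:=1/(16t)$. By Proposition 4.2, with the stated probability the seed gives estimates $\tilde\alpha$ such that $|\tilde\alpha(\Lambda)-\alpha(\Lambda)|\le\gamma$ for all $\Lambda$. Fix such a seed.

Write $\Lambda+(u,k)$ for $\Lambda$ with one pair appended. For $\Lambda$ of length at most $t$, let $k(u\mid\Lambda)$ be the largest $k\in\{0,\dots,t\}$ such that

$$\tilde\alpha(\Lambda+(u,k))\le\tilde\alpha(\Lambda)+3\gamma. \tag{1}$$

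The value $k=0$ qualifies, because appending $(u,0)$ does not change $Y_\Lambda$. (For the remaining seeds, take $k=0$ if no value qualifies.)

A history $H=(u_1,\dots,u_j)$ determines lists $\Lambda_0:=\emptyset$ and $\Lambda_i:=\Lambda_{i-1}+(u_i,k_i)$, where $k_i:=k(u_i\mid\Lambda_{i-1})$. Define

$$p(u\mid H):=2^{-k(u\mid\Lambda_j)}.$$

Computing this weight takes $O(t^2)$ evaluations of $\tilde\alpha$.

**Item 1.** Fix $\Lambda=\Lambda_j$ and $k\in[t]$. For $A\in\mathbb F_2^{k\times(t+1)}$ and $\beta\in\mathbb F_2^k$, let $f(A,\beta)$ be the probability that $D$ accepts $Y_\Lambda$, given that the padding begins with $A\circ\beta$. Let

$$e_u(A,\beta):=2^k\cdot\mathbf 1[A\bar u=\beta]-1.$$

For uniform $(A,\beta)$, we have

$$\mathbb E[fe_u]=\alpha(\Lambda+(u,k))-\alpha(\Lambda),\qquad\mathbb E[e_u^2]=2^k-1,\qquad\mathbb E[e_ue_v]=0\quad(u\ne v).$$

The last identity holds because $\Pr[A\bar u=A\bar v=\beta]=2^{-2k}$. Since $0\le f\le1$, Bessel's inequality gives $\sum_u\mathbb E[fe_u]^2\le2^k$. Thus at most $2^k/\gamma^2$ strings $u$ satisfy $\alpha(\Lambda+(u,k))-\alpha(\Lambda)>\gamma$.

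If $k(u\mid\Lambda)=k-1$, then (1) fails for $k$, so $u$ is one of these strings. Therefore

$$\sum_{u\in T}p(u\mid H)\ \le\ \sum_{k=1}^t2^{-(k-1)}\cdot\frac{2^k}{\gamma^2}+2^{-t}|T|\ \le\ 514\,t^3. \tag{2}$$

**Item 2.** Assume $\mu_\Pi(x)>0$, and let $k_1,\dots,k_b$ and $\Lambda_b$ be determined by the history $(u_1,\dots,u_b)$. There are $2^t\mu_\Pi(x)$ strings $r\in\{0,1\}^t$ such that $\Pi(r)$ begins with $x$, and they all lie in $T$. By (2), one of them satisfies

$$k_{b+1}:=k(r\mid\Lambda_b)\ \ge\ t+\log\mu_\Pi(x)-\log(514\,t^3). \tag{3}$$

Let $\Lambda:=\Lambda_b+(r,k_{b+1})$. Applying (1) to each of its $b+1\le t+1$ pairs gives

$$\alpha(\Lambda)\le\alpha(\emptyset)+2\gamma+3\gamma(t+1)\le\tfrac34<\tfrac78 .$$

Hence some $y$ in the support of $Y_\Lambda$ has $\mathrm K^\tau(y)>\kappa$.

On the other hand, $y$ is determined by the following data:

- the numbers $t$, $b$, $|\Pi|$, $|u_1|,\dots,|u_b|$, and $k_1,\dots,k_{b+1}$, which take $O(b\log t)$ bits;
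- the program $\Pi$ and the coins $r$;
- the matrices and the padding in $y$, which take $\ell-\sum_{j\le b+1}k_j$ bits.

To print $y$, run $\Pi$ on $r$, cut $u_1,\dots,u_b$ out of the output, and compute the matrix–vector products. This procedure never calls $D$. Its running time on $U$ is therefore at most a fixed polynomial in $t$, which we take as $\tau$. We obtain

$$\ell-O(\log t)\ \le\ \kappa\ <\ \mathrm K^\tau(y)\ \le\ \ell-\sum_{j=1}^{b+1}k_j+|\Pi|+t+O(b\log t).$$

Combining this with (3) yields

$$\sum_{j=1}^bk_j\le|\Pi|-\log\mu_\Pi(x)+O(b\log t).$$

Both items follow with $W:=t^C$ for a large enough integer constant $C$. □

## 6 Next-Bit Prediction via Random Walks

In this section, $p\colon T\to(0,1]$ is any function with $\sum_{v\in T}p(v)\le W$, where $W\ge1$. Put $p(v):=0$ for $|v|>t$, and define

$$d(v):=p(v)+p(v0)+p(v1),\qquad\eta:=\frac1{6t},\qquad\theta:=\frac{\eta}{4W^2}.$$

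Consider the following walk on the binary tree. At a node $v\in T$, the walk *dies* with probability $\theta/(1+\theta)$. Otherwise it moves to the parent of $v$, to $v0$, or to $v1$, with probabilities proportional to $p(v)$, $p(v0)$, and $p(v1)$, respectively.

Let $h(v)$ be the probability that the walk started at $v$ dies before it reaches the parent of $v$. It may die at once, so $h(v)\ge\theta/2$. Given estimates $\tilde h$ with $|\tilde h(v)-h(v)|\le\eta h(v)$ for all $v\in T$, define a predictor by

$$P(a\mid v):=\frac{p(va)\,\tilde h(va)}{p(v0)\,\tilde h(v0)+p(v1)\,\tilde h(v1)}\qquad(a\in\{0,1\},\ |v|<t). \tag{4}$$

We say that $v\in T$ is *ahead* if $P(v)\ge W\cdot p(v)$.

**Lemma 6.1.** *If no nonempty proper prefix of $u\in T$ is ahead, then $P(u)\ge p(u)/(8W)$.*

*Proof.* Let $q(v):=1-h(v)$ and $M(v):=p(v)h(v)$. Terms involving strings longer than $t$ are read as zero. A walk that steps from $v$ to a child must return to $v$ before it can reach the parent of $v$. Conditioning on the first step therefore gives

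$$(1+\theta)\,d(v)\,q(v)=p(v)+\big(p(v0)q(v0)+p(v1)q(v1)\big)\,q(v).$$

The expression in parentheses on the right equals $d(v)-p(v)-M(v0)-M(v1)$. Rearranging, we get

$$M(v)=\big(1-h(v)\big)\big(\theta\,d(v)+M(v0)+M(v1)\big). \tag{5}$$

(This is the series–parallel law for effective conductances; see [DS84].) In particular, $M(v)-M(v0)-M(v1)\le\theta d(v)$. The sum of the left-hand sides over $v\in T$ telescopes, so

$$M(0)+M(1)\le\theta\sum_{v\in T}d(v)\le2\theta W. \tag{6}$$

Also, since $(1-\eta)/(1+\eta)\ge1-2\eta$, definition (4) gives

$$P(a\mid v)\ge(1-2\eta)\,\frac{M(va)}{M(v0)+M(v1)}. \tag{7}$$

We show by induction on length that every nonempty prefix $v$ of $u$ satisfies

$$P(v)\ \ge\ (1-3\eta)^{|v|}\,\frac{M(v)}{2\theta W}\ \ge\ \frac{p(v)\,h(v)}{4\theta W}. \tag{8}$$

The second inequality always holds, because $(1-3\eta)^t\ge1/2$. For $|v|=1$, the first follows from (6) and (7).

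Now suppose that (8) holds for $v$ and that $va$ is a prefix of $u$. Since $v$ is not ahead, we have $P(v)<Wp(v)$, so (8) forces $h(v)<4\theta W^2=\eta$. By (5), it follows that $M(v)\ge(1-\eta)(M(v0)+M(v1))$. Then (7) gives $P(a\mid v)\ge(1-3\eta)M(va)/M(v)$, which proves (8) for $va$.

Finally, take $v=u$ in (8) and use $h(u)\ge\theta/2$. □

## 7 Fully Polynomial-Time Inductive Inference

### 7.1 Domination via Restarts

*Proof of Theorem 2.2.* The seed $\rho$ has two independent parts. The first fixes the weights of Lemma 5.1.

The second part fixes the estimates $\tilde h(v)$ for the weights $p(\cdot\mid H)$, for all $H$ and $v$. The walk survives $N$ steps with probability at most $(1+\theta)^{-N}$. We can therefore stop it after $\mathsf{poly}(t)$ steps and round its transition probabilities to $\mathsf{poly}(t)$ bits, while changing $h(v)$ by at most $\eta\theta/4$. Apply Proposition 4.2 to this simulation, with input $(H,v)$ and accuracy $\eta\theta/4$. The total error is at most $\eta\theta/2\le\eta h(v)$.

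Call $\rho$ *good* if both parts succeed. This happens with probability at least $1-2^{-t}$. Let $P_H$ be the predictor (4) for the weights $p(\cdot\mid H)$. If a bad seed makes a denominator vanish, we use probability $1/2$ there.

The predictor $P_\rho$ scans its input while keeping a history $H$ and a current block $v$, both initially empty. For each bit it does the following.

1. Predict the bit according to $P_H(\cdot\mid v)$.
2. Append the observed bit to $v$.
3. If $P_H(v)\ge W\cdot p(v\mid H)$, append $v$ to $H$ and reset $v$ to the empty string.

This takes time $\mathsf{poly}(t)$ in exact rational arithmetic.

Fix a good seed and $x\in T$. The scan cuts $x$ into nonempty blocks $u_1,\dots,u_b$. Let $H_j:=(u_1,\dots,u_{j-1})$. Each of the first $b-1$ blocks is ahead, and no nonempty proper prefix of $u_b$ is ahead. By Item 1 of Lemma 5.1, we may apply Lemma 6.1 to $u_b$. Item 2 then gives, for every $\Pi$,

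$$P_\rho(x)=\prod_{j=1}^bP_{H_j}(u_j)\ \ge\ \frac{W^{b-1}}{8W}\prod_{j=1}^bp(u_j\mid H_j)\ \ge\ \frac{2^{-|\Pi|}}{8W^2}\,\mu_\Pi(x).\qquad\square$$

### 7.2 From Domination to Inductive Inference

Solomonoff's argument [Sol78] now bounds the total error by $s+O(\log t)$. When $s<\log t$, we remove the second term by first running the predictor on data that we generate ourselves. This step is the standard online-to-batch conversion (see, e.g., [YB99]).

*Proof of Theorem 2.1.* Let $\mathcal X$ be as in Definition 2.1, generated by $\Pi$. Then $mn\le t$, and $\mathcal X(x)=\mu_\Pi(x)$ for $x\in\{0,1\}^{mn}$. We construct from $s$ and $t$ alone a random $\mathsf{poly}(t)$-time predictor $Q$ such that

$$\mathbb E_Q\,\mathbb E_{x\sim\mathcal X}\,\mathrm{Err}(\mathcal X,Q;x)=O(s). \tag{9}$$

Since $\mathrm{Err}\le m\le t$, bad seeds contribute at most $t2^{-t}\le1$ to (9). It suffices to prove the bound for each good seed.

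**Case $s\ge\log t$.** Take $Q:=P_\rho$. By Theorem 2.2 and Proposition 4.1, the expected error is at most $s+O(\log t)=O(s)$.

**Case $s<\log t$.** Define a distribution $\xi$ on $\{0,1\}^t$ as follows. Use $s+1$ fair coins to select a program, in such a way that every program of length at most $s$ can occur. Run it for $t$ steps and pad its output with zeros. On the first $mn$ bits, we have

$$\mathcal X(x)\le2^{s+1}\xi(x)\le2t\cdot\xi(x). \tag{10}$$

A program of length $O(\log t)$ prints $t^2$ independent samples from $\xi$ within some time $t'=\mathsf{poly}(t)$. Let $P_\rho$ be the predictor of Theorem 2.2 for the time bound $t'$. Choose $j\sim[t^2]$, let $z$ be the concatenation of $j-1$ fresh samples from $\xi$, and define $Q(a\mid v):=P_\rho(a\mid zv)$. By the chain rule for KL divergence and Theorem 2.2,

$$\mathbb E_{j,z}\,\mathrm{KL}(\xi\,\|\,Q)=\frac1{t^2}\,\mathrm{KL}\big(\xi^{\otimes t^2}\,\big\|\,P_\rho\big)=O\!\left(\frac{\log t}{t^2}\right),$$

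where $Q$ and $P_\rho$ are viewed as distributions on $t$ and $t^3$ bits, respectively. Keeping only the first $mn$ bits cannot increase $\mathrm{KL}(\xi\|Q)$. Thus Proposition 4.1 and (10) give

$$\mathbb E_{j,z}\,\mathbb E_{x\sim\mathcal X}\,\mathrm{Err}(\xi,Q;x)\ \le\ 2t\cdot\mathbb E_{j,z}\,\mathbb E_{x\sim\xi}\,\mathrm{Err}(\xi,Q;x)=O(1).$$

They also give $\mathbb E_{x\sim\mathcal X}\,\mathrm{Err}(\mathcal X,\xi;x)\le s+1$. By the triangle inequality,

$$\mathrm{Err}(\mathcal X,Q;x)\le2\,\mathrm{Err}(\mathcal X,\xi;x)+2\,\mathrm{Err}(\xi,Q;x),$$

and (9) follows.

**The inference algorithm.** On input $x_{<i}$, the algorithm $L$ draws $Q$ and uses it to extend $x_{<i}$ by $n$ bits, one at a time. With fair coins, this can be done in time $\mathsf{poly}(t)$ up to statistical error $2^{-t}$. By the convexity of $\Delta_{\mathrm{tv}}^2$ and (9),

$$\mathbb E_{i\sim[m],\,x\sim\mathcal X}\Big[\Delta_{\mathrm{tv}}\big(L(x_{<i}),(\mathcal X_i\mid x_{<i})\big)^2\Big]\ \le\ \frac{O(s)}m+3\cdot2^{-t}=\frac{O(s)}m .$$

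By Markov's inequality, the distance exceeds $\epsilon$ with probability at most $O(s)/(m\epsilon^2)$. This is at most $\delta$ once $m\ge C's\epsilon^{-2}\delta^{-1}$, for a large enough constant $C'$. □
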